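# On the Incompleteness of the Tian–Pearl Procedure for Distributions with Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

The procedure of Tian and Pearl derives equality constraints from a causal graph with hidden variables, and for strictly positive distributions on finite domains it is known to miss none. We show that this fails when zero probabilities are allowed. A distribution on ten binary variables passes the procedure, even in the strong form that defines the nested Markov model, and violates a functional constraint of its graph. For a second graph, on seven variables with growing domains, the polynomial constraints needed for tables with zeros have exponential degree. No finite list of formulas built from sums, products and ratios implies them all, and deciding whether a table satisfies them is NP-hard.

## 1 Introduction

When all variables of a Bayesian network are observed, conditional independencies characterize the distributions it generates, whether or not some probabilities vanish [Lauritzen et al., 1990]. Hidden variables bring equalities of another kind [Robins, 1986, Verma and Pearl, 1990]. In the chain $A\to B\to C\to D$ with a hidden cause of $B$ and $D$, the value of

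$$\sum_b P(d|a,b,c)P(b|a) \tag{1}$$

is the same for all $a$. Tian and Pearl (2002) gave a recursive procedure for finding such functional constraints, and asked whether it finds them all. The procedure became the basis of the nested Markov model [Richardson et al., 2023], and Evans (2018) answered the question affirmatively for finite domains.

Expression (1) is undefined if treatment $c$ is withheld from some stratum $(a,b)$, as happens under a protocol or a contraindication. One can then skip the undefined equations, or require that the missing conditionals can be filled in so that the equations hold. The recursive definition of the nested Markov model takes the second, stronger course. This paper shows that even the stronger course misses constraints, and limits what any replacement can do. All observed variables have finite domains.

1. A distribution on ten binary variables lies in the nested Markov model, although two valid expressions for the same causal effect evaluate to $7/12$ and $1/2$ (Theorem 1).
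2. For a fixed graph on seven variables with at most $2k+3$ values each, the polynomial constraints of degree below $2^k$ do not imply the others on tables with zeros. No finite list of domain-independent formulas implies them all (Theorem 2), and checking them all is NP-hard (Theorem 3).
3. On suitable tables with zeros, the constraints of that graph reproduce any system of integer polynomial equations on a cube (Theorem 4). Membership in its nested Markov model is $\exists\mathbb R$-complete, that is, as hard as solving polynomial equations over the reals (Theorem 5).

The closest earlier work is [Evans, 2018] and [Evans and Richardson, 2019], which we cite by their arXiv numbering. The first states in Section 1.2 that the hidden-variable model and the nested model satisfy the same polynomial equations, and its Definition 3.1 admits zeros. Theorem 1 shows that this statement needs a positivity assumption. Nothing here contradicts either paper for strictly positive distributions.

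Zeros are known to require extra polynomial constraints in undirected models [Moussouris, 1974, Geiger et al., 2006], and De Loera and Onn (2006) proved a universality theorem for log-linear models. The role of positivity in identification is studied in [Kivva et al., 2022, Hwang et al., 2024]. For given domains, all constraints can be derived by quantifier elimination [Geiger and Meek, 1999] or, in special graphs, by linear methods [Sachs et al., 2026].

Section 2 defines what it means to pass the procedure when there are zeros. Section 3 presents the missed constraint. Section 4 encodes equations in tables with zeros, and Section 5 derives the lower bounds. Section 6 lists open questions.

## 2 Constraints in the Presence of Zeros

Our graphs are semi-Markovian: each edge $V_i\leftrightarrow V_j$ stands for a hidden root with children $V_i$ and $V_j$. Hidden domains are unrestricted. For a set $S$ of observed variables, $Pa(S)$ consists of $S$ and its observed parents. The *c-components* of $S$ are its connected components under the bidirected edges within $S$. A *kernel for $S$* is a conditional distribution of $S$ given $Pa(S)\setminus S$.

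A causal model assigns to each $S\subseteq V$ the function

$$Q[S]=\sum_u P(u)\prod_{V_i\in S}P(v_i|pa_i,u^i),$$

where $pa_i$ and $u^i$ are the values of the observed and hidden parents of $V_i$. Thus $Q[V]=P(v)$. Three properties from [Tian and Pearl, 2002] follow from this formula without any positivity assumption.

- **(a)** $Q[S]$ is a kernel for $S$.
- **(b)** If $H\in S$ has no child in $S$, then $\sum_hQ[S]=Q[S\setminus\{H\}]$.
- **(c)** $Q[S]=\prod_jQ[S_j]$, where the $S_j$ are the c-components of $S$.

The procedure alternates (b) and (c), and recovers the factors in (c) by division. The following version avoids division [Evans, 2018, Definition 3.1].

**Definition 1.** *A kernel $q$ for $S$ **passes** if $S$ is empty or both of the following hold.*

1. *If $S$ has several c-components, $q$ is a product of kernels for them, each of which passes.*
2. *For each $H\in S$ with no child in $S$, $\sum_hq$ is a kernel for $S\setminus\{H\}$ and passes.*

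For given observed domains we compare three sets of distributions.

- $\mathcal M(G)$ contains those generated by causal models with graph $G$.
- $\mathcal N(G)$, the nested Markov model, contains those that pass.
- $\mathcal E(G)$ contains those that satisfy every *polynomial constraint*, meaning every polynomial in the entries $P(v)$ that vanishes on $\mathcal M(G)$.

By (a)–(c) and induction, every $Q[S]$ of a causal model passes. Hence $\mathcal M(G)$ lies in both of the other sets. Evans's theorem implies that $\mathcal N(G)$ and $\mathcal E(G)$ have the same strictly positive members. Our proofs do not use it.

**Lemma 1.** *Let $R$ be formed from real constants and the entries of $P$ by the four arithmetic operations. Suppose that $R$ vanishes at every point of $\mathcal M(G)$ where it is defined. If $R$ is defined and nonzero at $P^*$, then $P^*\notin\mathcal E(G)$.*

*Proof:* By induction, $R=A/B$ for polynomials $A,B$ such that $B\neq0$ exactly where $R$ is defined. For a quotient, use $(A_1/B_1)/(A_2/B_2)=A_1B_2^2/(B_1B_2A_2)$. The polynomial $AB$ vanishes on $\mathcal M(G)$ but not at $P^*$. □

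## 3 A Constraint That the Procedure Misses

Let $G_1$ have the directed edges

$$T\to X_k,\qquad I_k\to X_k,\qquad W_k\to X_k,\qquad X_k\to Y\qquad(k=1,2)$$

and the bidirected path

$$X_2\leftrightarrow H_1\leftrightarrow W_1\leftrightarrow I_1\leftrightarrow Y\leftrightarrow I_2\leftrightarrow W_2\leftrightarrow H_2\leftrightarrow X_1 .$$

Its c-components are $\{T\}$ and $V\setminus\{T\}$. Since $Pa(V\setminus\{T\})=V$, the procedure states no equation until it has summed out a childless variable. Each of its equations therefore ignores one of $H_1$, $H_2$ and $Y$.

### 3.1 Two expressions for one factor

Code the values of all variables by real numbers. Fix $k\in\{1,2\}$ and let $k'$ be the other index. Write $i,w,h$ for values of $I_k,W_k,H_k$, and $s$ for a value of the pair $(I_{k'},W_{k'})$. Define

$$\mu_k(s)=E[H_k\mid T=k,\ s,\ X_{k'}=1],$$

$$K_k(s,y)=\sum_{i\neq w}\sum_h(w-i)\big(h-\mu_k(s)\big)\frac{P(i,w,h,s,X_1=X_2=1,y\mid T=k)}{P(X_k=1\mid T=k,i,w)},$$

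$$\theta_k(y)=\sum_sP(s)\,\frac{K_k(s,y)}{\sum_{y'}K_k(s,y')}. \tag{2}$$

The expression $\theta_k$ does not involve $H_{k'}$. It can be defined even if $X_k=1$ never occurs in the strata with $T=k$ and $i=w$.

**Lemma 2.** *In any causal model for $G_1$ in which $\theta_k$ is defined, $\theta_k(y)$ equals $Q[\{Y\}]$ at $x_1=x_2=1$.*

*Proof:* By symmetry take $k=1$. Apply (b) and (c) to the ancestral sets $\{T,I_1,W_1,X_1\}$ and $\{T,I_2,W_2,X_2,H_1\}$. Wherever the conditionals are defined, this gives

$$Q[\{X_1\}]=P(x_1|t,i,w),\qquad Q[\{X_2,H_1\}]=P(x_2,h|t,s),\qquad Q[\{I_2,W_2\}]=P(s).$$

Let $D=V\setminus\{T,X_1,H_2\}$. Then $\sum_{h_2}P(v)=P(t)\,Q[\{X_1\}]\,Q[D]$. Set $t=x_1=x_2=1$. The ratio in $K_1$ equals $Q[D]$, and terms with $i=w$ have weight zero, so

$$K_1(s,y)=\sum_{i,w,h}(w-i)\big(h-\mu_1(s)\big)Q[D]. \tag{3}$$

Neither $W_1$ nor $I_1$ has a child in $D$. Hence

$$\sum_wQ[D]=Q[\{X_2,H_1\}]\;Q[\{I_1,Y,I_2,W_2\}], \tag{4}$$

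$$\sum_iQ[D]=Q[\{X_2,H_1,W_1\}]\;Q[\{Y,I_2,W_2\}]. \tag{5}$$

Split the weight $w-i$ in (3) into its two terms. The term $i$ contributes zero, by (4) and the definition of $\mu_1(s)$. By (5), the term $w$ contributes $\lambda(s)\,Q[\{Y,I_2,W_2\}]$ for some $\lambda(s)$ not depending on $y$.

Summing over $y$ gives $\lambda(s)P(s)$, which is nonzero because $\theta_1$ is defined. The summand of (2) is therefore $Q[\{Y,I_2,W_2\}]$. Its sum over $s$ is $Q[\{Y\}]$ by (b). □

Thus $G_1$ implies, on any finite domains, the functional constraint

$$\theta_1(y)=\theta_2(y)\quad\text{whenever both sides are defined.} \tag{6}$$

### 3.2 The example

Define a distribution $P^*$ on binary variables in three steps.

1. $T$ is uniform on $\{1,2\}$ and $I_1,W_1,I_2,W_2$ are fair signs, all independent. Each sign $H_k$ independently agrees with $W_k$ with probability $3/4$.
2. $X_k=0$ if $T=k$ and $I_k=W_k$. Otherwise $X_k$ is an independent fair bit.
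3. $Y$ is an independent fair sign unless $X_1=X_2=1$ and $I_2=W_2$. In that case it is a sign with mean $1/9$ if $H_1=W_1$, and with mean $-1/3$ if $H_1\neq W_1$.

The only zeros come from withholding treatment in step 2.

**Theorem 1.** *Summing any one of $H_1,H_2,Y$ out of $P^*$ gives the corresponding margin of a distribution in $\mathcal M(G_1)$, and $P^*\in\mathcal N(G_1)$. However, $\theta_1(1)=7/12$ and $\theta_2(1)=1/2$ at $P^*$, so $P^*\notin\mathcal E(G_1)$.*

*Proof:* We use two causal models. In both, $T$ is uniform and the $X_k$ follow step 2.

*First model.* Each pair $(W_k,H_k)$ is drawn by its common hidden parent, and $I_1,I_2,Y$ are independent fair signs. This model agrees with $P^*$ after summing out $Y$. It also agrees after summing out $H_1$, because $\frac34\cdot\frac19-\frac14\cdot\frac13=0$.

*Second model.* Place independent fair signs $U_1,\dots,U_5$ on the edges

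$$I_1\leftrightarrow Y,\quad I_2\leftrightarrow Y,\quad I_1\leftrightarrow W_1,\quad I_2\leftrightarrow W_2,\quad W_1\leftrightarrow H_1,$$

in that order. Let $W_1$ copy $U_3$ or $U_5$ according to a private fair coin, and set

$$H_1=U_5,\qquad I_1=U_1U_3,\qquad W_2=U_4,\qquad I_2=U_2U_4 .$$

Let $H_2$ be an independent sign. If $X_1=X_2=U_2=1$, give $Y$ mean $1$ when $U_1=1$ and mean $-1/3$ when $U_1=-1$. Otherwise let $Y$ be fair.

Here $I_1$ is independent of $(U_3,W_1,H_1)$ and $P(H_1=W_1)=3/4$. So the variables other than $H_2$ and $Y$ are distributed as in $P^*$. The event $X_1=X_2=U_2=1$ is the exceptional event of step 3. It forces $T=1$ and $I_1\neq W_1$, so on it $U_1=1$ exactly when $U_3\neq W_1$.

Given the other observed variables, $U_3\neq W_1$ has probability $1/3$ if $H_1=W_1$, and probability $0$ otherwise. The resulting means of $Y$ are $\frac13-\frac23\cdot\frac13=\frac19$ and $-\frac13$. Hence this model agrees with $P^*$ after summing out $H_2$.

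*The distribution passes.* Factor $P^*$ as $P^*(t)P^*(v\setminus t\mid t)$. The kernel for $\{T\}$ passes trivially. For $V$ and for its c-component $V\setminus\{T\}$, it remains to check the sums over $H_1$, $H_2$ and $Y$. Each such sum is a $Q[S]$ of one of the two models, and so passes.

*The constraint fails.* At $P^*$ all conditionals in (2) are defined, $\mu_k(s)=0$, and

$$\sum_yK_k(s,y)=\tfrac18E[(W_k-I_k)H_k]=\tfrac1{16}.$$

Both $\theta_k$ are therefore defined. Since $\theta_2$ ignores $H_1$, Lemma 2 applied to the first model gives $\theta_2(1)=1/2$. Since $\theta_1$ ignores $H_2$, we may compute it in the second model. There $Y$ has mean $\frac14(1-\frac13)=\frac16$ under $Q[\{Y\}]$, so $\theta_1(1)=7/12$. Lemma 1 completes the proof. □

Definition 1 chooses its factors anew on each branch of the recursion. Evans and Richardson (2019, Remark 3.4 and Example 3.5) point this out and argue that the choices agree. For $P^*$ they cannot be made to agree, since the proof of Lemma 2 uses only (a)–(c) on sets that the recursion reaches.

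The example also affects tests on strictly positive distributions. Let $P_\varepsilon$ be the mixture of $P^*$ and the uniform distribution, with weight $\varepsilon$ on the latter.

**Corollary 1.** *A level-$\gamma$ test of $\mathcal M(G_1)$ that ignores one of $H_1,H_2,Y$ rejects with probability at most $\gamma+N\varepsilon$ on $N$ independent samples from $P_\varepsilon$.*

*Proof:* By Theorem 1 it rejects with probability at most $\gamma$ under $P^*$. The laws of the two samples are within $N\varepsilon$ in total variation. □

Testing the procedure's equations one at a time, each from the variables it involves, thus takes at least order $1/\varepsilon$ samples. In contrast, (6) fails throughout a neighborhood of $P^*$. A test of (6) can therefore refute $G_1$ with a sample size that stays bounded as $\varepsilon\to0$.

## 4 Encoding Equations in a Table

Adding (6) to the procedure's output would dispose of $P^*$. To see why such additions cannot succeed in general, consider the graph $G_2$ with edges

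$$T\to W,\qquad T,I,W,J\to X,\qquad X\to Y,Z,\qquad Y\leftrightarrow I\leftrightarrow W\leftrightarrow J\leftrightarrow Z .$$

We take $W,X\in\{0,1\}$ and $Y,Z\in\{-1,1\}$. We will choose the strata that receive $X=1$ so that the data reveal a product of two covariances without revealing either factor.

### 4.1 Product systems

A *product system* in unknowns $\alpha_0,\dots,\alpha_n$ and $\beta_0,\dots,\beta_n$ is a list of equations

$$\alpha(A_t)\,\beta(B_t)=c_t,\qquad t=1,\dots,m. \tag{7}$$

Here $A_t$ and $B_t$ are nonempty subsets of $\{0,\dots,n\}$, $\alpha(A)=\sum_{i\in A}\alpha_i$, and $\beta(B)=\sum_{j\in B}\beta_j$.

Give $I$ and $J$ the domain $\{0,\dots,n+1\}$, of size $d=n+2$, and give $T$ the domain $\{0,\dots,m\}$. For $t\geq1$ let $\varphi_t,\psi_t$ be the indicators of $A_t,B_t$, and let $\varphi_0=\psi_0=1$. Put

$$O_t=\{(i,w,j):\ \varphi_t(i)=\psi_t(j)\neq w\}.$$

In particular $O_0$ is the set where $w=0$. The indicator of $O_t$ is

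$$(\varphi_t(i)-w)(\psi_t(j)-w). \tag{8}$$

For a distribution $P$ on these domains, let

$$\mu=\sum_{i,j}P(i,j\mid T=0,W=0)\,E[Y\mid T=0,i,W=0,j,X=1],$$

and define $\nu$ in the same way from $Z$. For $t\geq1$ let

$$C_t(P)=\sum_{(i,w,j)\in O_t}P(i,w,j|t)\;E[(Y-\mu)(Z-\nu)\mid t,i,w,j,X=1]. \tag{9}$$

**Lemma 3.** *If $P\in\mathcal N(G_2)$ and all $C_t(P)$ are defined, then (7) with $c_t=C_t(P)$ has a real solution.*

*Proof:* Let $q$ be the factor for $\{Y,I,W,J,Z\}$ supplied by Definition 1. Its sum over $y,z$ does not depend on $x$, and so equals $P(i,w,j|t)$. Its conditional for $(Y,Z)$ at $x=1$ equals $P(y,z\mid t,i,w,j,X=1)$ wherever the latter is defined.

Write $E_t$ for expectation under $q(\cdot\mid t,x=1)$. Summing out $W$, $I$ and $J$ respectively shows that under this distribution:

- $(Y,I)$ is independent of $(J,Z)$, and the laws of these pairs do not depend on $t$;
- $Y$ is independent of $(W,J,Z)$;
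- $Z$ is independent of $(Y,I,W)$.

Consequently $\mu=E_0[Y|W=0]=E_t[Y]$, and likewise $\nu=E_t[Z]$. By (8),

$$C_t(P)=E_t\big[(\varphi_t(I)-W)(\psi_t(J)-W)(Y-\mu)(Z-\nu)\big].$$

Expand the first two factors. The three terms containing $W$ vanish by the last two independencies. By the first independence, the remaining term is $\alpha(A_t)\beta(B_t)$, where

$$\alpha_i=E_t[1_{I=i}(Y-\mu)],\qquad\beta_j=E_t[1_{J=j}(Z-\nu)].$$

These numbers do not depend on $t$. □

### 4.2 A table for each system

For $t\geq1$, let $p=|A_t|/d$. Let $\tilde\varphi_t$ equal $1/p$ on $A_t$ and $-1/(1-p)$ elsewhere, and define $\tilde\psi_t$ from $B_t$ in the same way. Both are bounded by $d$ in absolute value.

For $c\in\mathbb R^m$ with all $|c_t|\leq d^{-2}$, define $P_c$ as follows. The variables $T,I,W,J$ are independent and uniform, and $X=1$ exactly when $(I,W,J)\in O_T$. Given these five variables, $(y,z)$ has probability

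$$\tfrac14\big(1+yz\,c_t\,\tilde\varphi_t(i)\tilde\psi_t(j)\big)\quad\text{if }x=1\text{ and }t\geq1,\qquad\tfrac14\quad\text{otherwise.}$$

The table $P_c$ is an affine function of $c$. At $P_c$ the expressions (9) are defined and $\mu=\nu=0$. The parts $w=0$ and $w=1$ of $O_t$ each contribute $c_t/2$, so

$$C_t(P_c)=c_t. \tag{10}$$

**Lemma 4.** *If (7) has a real solution in which $\sum_i|\alpha_i|$ and $\sum_j|\beta_j|$ are at most $1/(30d)$, then $P_c\in\mathcal M(G_2)$.*

The causal model is constructed in the Appendix. To meet the size condition we rescale: multiplying every $c_t$ by $\delta^2$ multiplies the solutions by $\delta$.

## 5 Limits on Any Procedure

### 5.1 Degree, formulas and hardness

Take numbers $e_1,\dots,e_k\in(0,1]$, nonempty sets $D_1,\dots,D_p\subseteq\{1,\dots,k\}$, and targets $\zeta_1,\dots,\zeta_p\in[-1,1]$. Consider the product system

$$\alpha_0\beta_0=1,\qquad\alpha_r\beta_r=-e_r^2,\qquad(\alpha_0+\alpha_r)(\beta_0+\beta_r)=1-e_r^2,\qquad\alpha(D_l)\beta_0=\zeta_l, \tag{11}$$

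where $1\leq r\leq k$ and $1\leq l\leq p$. Here $d=k+2$. Multiply the right sides by $\delta^2$, with $\delta=1/(30d^2)$, and call the resulting table $P^\zeta$.

**Lemma 5.** *If there are signs $\sigma_r$ with $\sum_{r\in D_l}\sigma_re_r=\zeta_l$ for all $l$, then $P^\zeta\in\mathcal M(G_2)$. Otherwise $P^\zeta\notin\mathcal E(G_2)$.*

*Proof:* Given such signs, $\alpha_0=\beta_0=1$ and $\alpha_r=-\beta_r=\sigma_re_r$ solve (11). After scaling by $\delta$, Lemma 4 applies.

For the second claim, replace the four kinds of right side in (11) by indeterminates $c_0,c_r,c_r',c_l''$. In any solution, the two roots of

$$\xi^2-(c_r'-c_r-c_0)\,\xi+c_0c_r \tag{12}$$

are $\alpha_r\beta_0$ and $\alpha_0\beta_r$. Define

$$F(c)=\prod_{\xi_1,\dots,\xi_k}\ \sum_l\Big(c_l''-\sum_{r\in D_l}\xi_r\Big)^2,$$

where each $\xi_r$ ranges over the two roots of (12). The product is symmetric in each pair of roots, so $F$ is a polynomial in $c$ with integer coefficients.

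If the system has a solution, the choice $\xi_r=\alpha_r\beta_0$ gives a zero factor. By Lemma 3, $F(C(P))$ therefore vanishes on $\mathcal M(G_2)$ wherever it is defined. At $P^\zeta$, equation (10) shows that the roots of (12) are $\pm\delta^2e_r$. If no suitable signs exist, every factor of $F$ is positive, and Lemma 1 applies. □

A *formula* is a finite expression, the same for all domains, built as follows. Its atoms are entries of $P$ with indices as arguments, and real constants that may depend on indices. Its operations are the four arithmetic operations, together with sums and products over the domain of a variable. We set $x/0=0$.

A formula is *valid* if it vanishes on $\mathcal M(G_2)$ for all domains and all values of its free indices. An equation that is asserted only where its denominators $g$ are nonzero becomes a valid formula on multiplication by the factors $g/g$. So this notion covers the procedure's equations, and equations of the form (6).

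**Theorem 2.** *For each $k\geq1$ there are domains for $G_2$, each with at most $2k+3$ values, for which the following hold.*

*(i) Some distribution with zeros satisfies every polynomial constraint of degree less than $2^k$ and is not in $\mathcal E(G_2)$.*

*(ii) For any fixed finite list of valid formulas and all sufficiently large $k$, some distribution with zeros makes them all vanish and is not in $\mathcal E(G_2)$.*

*Proof:* Take $p=1$, $D_1=\{1,\dots,k\}$ and $e_r=2^{-r}$. Then $T$ has $2k+3$ values. The tables $P^\zeta$ with $\zeta\in[-1,1]$ form a line segment. By Lemma 5, $P^\zeta\in\mathcal M(G_2)$ at the $2^k$ distinct points $\zeta=\sum_r\pm2^{-r}$, and $P^\zeta\notin\mathcal E(G_2)$ at all other points.

(i) On the segment, a constraint of degree less than $2^k$ is a polynomial in $\zeta$ with more roots than its degree. It therefore vanishes on the whole segment.

(ii) Fix a formula and values of its free indices. We claim that, outside a set of $k^{O(1)}$ values of $\zeta$, it equals a ratio of polynomials in $\zeta$ of degree $k^{O(1)}$. The constants depend only on the formula.

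This follows by induction on the formula. A sum or product over a domain multiplies both bounds by $O(k)$. Division by an identically zero ratio gives zero. Division by any other ratio adds the roots of its numerator to the exceptional set.

A valid formula vanishes at $2^k$ points, so for large $k$ its numerator is identically zero. The list has finitely many instances, so they all vanish at all but finitely many $\zeta$. Choose such a $\zeta$ that is not a signed sum. □

For a fixed graph and a strictly positive table, Definition 1 can be checked in polynomial time, since the factors are given by explicit ratios. With zeros the problem is hard.

**Theorem 3.** *Given a full table of rational probabilities for $G_2$, zeros allowed, it is NP-hard to distinguish tables in $\mathcal M(G_2)$ from tables outside $\mathcal E(G_2)$.*

*Proof:* Given triples $D_1,\dots,D_p\subseteq\{1,\dots,k\}$, it is NP-complete to decide whether some set meets each triple exactly once [Garey and Johnson, 1979, problem LO4]. Equivalently, we seek signs whose sum on each triple is $-1$. Apply Lemma 5 with $e_r=1$ and $\zeta_l=-1$. The table has $16(2k+p+2)(k+2)^2$ entries and can be written in polynomial time. □

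Encoding signs by the two roots of a quadratic follows the pattern of hardness proofs in distance geometry [Saxe, 1979].

### 5.2 Arbitrary equations

**Theorem 4.** *Let $f_1,\dots,f_p$ be integer polynomials in $s$ variables. There are domains for $G_2$ and an injective affine map $\zeta\mapsto P^\zeta$ from $[-1,1]^s$ to distributions with zeros such that the following are equivalent:*

1. $f_1(\zeta)=\dots=f_p(\zeta)=0$;
2. $P^\zeta\in\mathcal M(G_2)$;
3. $P^\zeta\in\mathcal N(G_2)$;
4. $P^\zeta\in\mathcal E(G_2)$.

*Proof:* Since $2uv=(u+v)^2-u^2-v^2$, nonzero multiples of the $f_l$ can be computed by a program using integer constants, negation, addition and squaring. We simulate this program by a product system.

Begin with the equation $\alpha_0\beta_0=1$, and treat $\alpha_1,\dots,\alpha_s$ as inputs. Replacing $(\alpha,\beta)$ by $(\lambda\alpha,\beta/\lambda)$ preserves all products, so any solution can be normalized to have $\alpha_0=\beta_0=1$. Introduce further unknowns one at a time, each by an equation of one of the forms

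$$(\alpha_{\rm new}+\alpha(A))\,\beta_0=\kappa,\qquad\alpha_0\,(\beta_{\rm new}+\beta(B))=\kappa,\qquad\alpha_i\beta_j=1. \tag{13}$$

Here $A$ and $B$ are possibly empty sets of earlier indices, $\kappa$ is an integer, and one unknown in the last equation is new. The first two forms provide constants, negation, copying and addition on each side, and hence integer multiples by repeated doubling. The third passes a reciprocal from one side to the other.

To square a value $u$ we use reciprocals, as in [Abrahamsen et al., 2018]. Choose an integer $K$ with $K\geq|u|+1$ for all inputs in the cube, and put $v=u+K$. The identity

$$\frac1v-\frac1{v+1}=\frac1{v^2+v}$$

lets (13) compute $v^2+v$. Subtracting $(2K+1)u+K^2+K$ gives $u^2$. For inputs in the cube, zero is never inverted and all computed values are bounded.

Finally add the equation $\alpha_{\rm out}\beta_0=0$ for each output, and the equations $\alpha_r\beta_0=\zeta_r$ for $1\leq r\leq s$. Multiply all right sides by $\delta^2$, and let $P^\zeta$ be the resulting table. Choose $\delta>0$ small enough that, throughout the cube, the table is defined and the scaled computed values meet the bound of Lemma 4. The map is affine, and it is injective by (10).

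Condition 1 implies condition 2 by Lemma 4, and condition 2 implies conditions 3 and 4. Under condition 3, Lemma 3 gives a real solution. After rescaling and normalization this solution is a run of the program on $\zeta$ with zero outputs, so condition 1 holds.

Now assume condition 4. By Lemmas 1 and 3, every real polynomial that vanishes on the image of the map $(\alpha,\beta)\mapsto(\alpha(A_t)\beta(B_t))_t$ vanishes at our right sides. These therefore lie in the Zariski closure of the complex image. For a complex polynomial map, the Zariski and Euclidean closures of the image coincide.

After undoing the scaling, we thus have a sequence of complex $(\alpha,\beta)$ that satisfy the system with errors tending to zero. Normalize them so that $\alpha_0=1$. Then $\beta_0\to1$ and the inputs tend to $\zeta$. Taking the equations (13) in order, each unknown tends to the value the program computes on $\zeta$, since no zero is inverted. The outputs are therefore zero, which is condition 1. □

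**Theorem 5.** *Deciding whether a full table of rational probabilities, zeros allowed, lies in $\mathcal N(G_2)$ is $\exists\mathbb R$-complete. Hardness holds for every family of sets between $\mathcal M(G_2)$ and $\mathcal N(G_2)$.*

*Proof:* For a fixed graph, Definition 1 asserts the existence of a bounded number of kernels, each no larger than the table, that satisfy polynomial conditions. This places the problem in $\exists\mathbb R$.

It is $\exists\mathbb R$-complete to decide whether integer quadratic polynomials have a common zero in the unit ball [Schaefer, 2013]. Add a slack variable and the equation of the unit sphere, so that all real zeros lie in the cube. Build the system of Theorem 4, omitting the equations $\alpha_r\beta_0=\zeta_r$.

The program has polynomial length, and its values on the cube are at most exponential in the input size. So $\delta$ and the table can be written in polynomial time. If there is a common zero, the table is in $\mathcal M(G_2)$ by Lemma 4. If the table is in $\mathcal N(G_2)$, Lemma 3 gives a real run of the program with zero outputs, and hence a common zero. □

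## 6 Conclusion

On finite domains, whether the Tian–Pearl procedure finds all equality constraints depends on positivity. With zeros, different branches of the recursion can force different values on the same causal effect, and the procedure never compares them. Requiring a single kernel for each reached set excludes our example, but by Theorem 5 that requirement is $\exists\mathbb R$-hard to check. By Theorem 2, no finite list of formulas captures all polynomial constraints even for $G_2$. We do not know which graphs are free of these phenomena, or whether our two graphs are the smallest that exhibit them.

## Appendix: Proof of Lemma 4

Averages over $i$ or $j$ are uniform. Put $a(i)=d\alpha_i$ for $i\leq n$ and $a(n+1)=-d\sum_i\alpha_i$. Define $b(j)$ from $\beta$ in the same way. Both functions have average zero and are bounded by $\eta=1/30$.

Let $a_t$ be the conditional average of $a$ given $\varphi_t$, and $b_t$ that of $b$ given $\psi_t$. Then $a_0=b_0=0$. For $t\geq1$ we have $a_t=\alpha(A_t)\tilde\varphi_t$ and $b_t=\beta(B_t)\tilde\psi_t$, so $a_tb_t=c_t\tilde\varphi_t\tilde\psi_t$.

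*The target kernel.* Suppressing the arguments $i$ and $j$, define

$$q_t=1+2ya\,1_{w=\psi_t}+2zb\,1_{w=\varphi_t}+yz\Big(a_tb_t+2(a-a_t)b\,1_{w=\varphi_t}+2a_t(b-b_t)\,1_{w=\psi_t}\Big). \tag{14}$$

On $O_t$ both indicators vanish, so $q_t=1+yz\,a_tb_t$ there. The average of $q_t$ over $y,z$ is $1$ everywhere.

Write $\sigma=2w-1$, $\varphi'=2\varphi_t-1$ and $\psi'=2\psi_t-1$. Since $2\cdot1_{w=\varphi_t}=1+\sigma\varphi'$ and $2\cdot1_{w=\psi_t}=1+\sigma\psi'$, equation (14) becomes

$$q_t=(1+ya)(1+zb)+\sigma F_t,$$

$$F_t=ya\psi'+zb\varphi'+yz\big(\varphi'(a-a_t)b+a_t\psi'(b-b_t)\big).$$

The functions $a$, $a_t$ and $\varphi'(a-a_t)$ have average zero. Hence the average of $F_t$ over $i$ does not depend on $y$. Likewise its average over $j$ does not depend on $z$. Also $|F_t|\leq2\eta+4\eta^2$.

*An operator.* We use the standard representation of a no-signalling table by signed weights on response functions; see [Al-Safi and Short, 2013]. For a function $u(y,i)$ with overall average $\bar u$, and a pair $l=(l_+,l_-)$ of values of $I$, put

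$$(\Lambda u)(l)=u(+1,l_+)+u(-1,l_-)-\bar u .$$

If the average of $u$ over $i$ does not depend on $y$, then the average of $\Lambda u$ over the pairs with $l_y=i$ is $u(y,i)$. Moreover $\max|\Lambda u|\leq3\max|u|$.

Apply $\Lambda$ to $F_t$ in the arguments $(y,i)$ and then in $(z,j)$, obtaining $\hat F_t(l,r)$. Linear operations on the two pairs of arguments commute. Hence the average of $\hat F_t$ over the pairs with $l_y=i$ and $r_z=j$ is $F_t(y,i,j,z)$. Also $|\hat F_t|\leq9(2\eta+4\eta^2)$.

*The model.* Place fair signs $U$ on $Y\leftrightarrow I$ and $U'$ on $J\leftrightarrow Z$. Place a pair $L$ on $I\leftrightarrow W$ and a pair $R$ on $W\leftrightarrow J$. Give these pairs the following densities relative to the uniform distribution:

$$\pi(l)=(1+a(l_+))(1-a(l_-)),\qquad\pi'(r)=(1+b(r_+))(1-b(r_-)).$$

Let $T$ be uniform, $I=L_U$, $J=R_{U'}$, and

$$P(w\mid t,l,r)=\frac12\left(1+\sigma\,\frac{\hat F_t(l,r)}{\pi(l)\pi'(r)}\right).$$

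This is a probability because $9(2\eta+4\eta^2)=0.64<(1-\eta)^4$. Let $X$ indicate the event $(I,W,J)\in O_T$. When $X=1$, set $Y=U$ and $Z=U'$. When $X=0$, let $Y$ and $Z$ be fresh fair signs.

At $x=1$, summing over the hidden variables gives

$$Q[\{Y,I,W,J,Z\}]=\frac{(1+ya)(1+zb)+\sigma F_t}{8d^2}=\frac{q_t}{8d^2}.$$

Thus $(I,W,J)$ is uniform given $T$. On $O_t$, where $X=1$, the pair $(y,z)$ has conditional probability $\frac14(1+yz\,a_tb_t)$. Elsewhere it is uniform. The model therefore generates $P_c$. □
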